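# A Globally Convergent Discounted-Hessian Method for Entropic Optimal Transport with Entrywise Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The truncated Newton method of Kemertas, Farahmand and Jepson for entropic optimal transport has only a local convergence guarantee, and the cost of each step depends on a spectral gap. We give a randomized method, built on the same kind of discounted Hessian systems, that needs neither a warm start nor a gap. For any $n\times n$ cost matrix and any inverse temperature $\gamma$, it reaches $L_1$ marginal error $\delta$ with $\widetilde O(n^2\delta^{-1/2})$ total work and $\widetilde O(\delta^{-1/2})$ parallel depth. The dependence on $\gamma$ is polylogarithmic. Up to a subpolynomial factor, the same cost suffices to bring *every* row and column sum within a factor $1\pm\delta$ of its target. The method gives each entry of the plan its own temperature, and the analysis bounds the duality gap locally as well as in total.

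## 1 Introduction

Solvers for entropic optimal transport (EOT) scale the matrix $e^{-\gamma C}$ until its marginals are close to prescribed ones (Cuturi, 2013). This becomes hard when $\gamma$ is large. Kemertas, Farahmand and Jepson (2025), henceforth KFJ, address that regime by solving Newton systems in a *discounted* Hessian. For tolerance $\delta$, one of their steps costs $\widetilde O(n^2\delta^{-2/5}(1-\lambda_2)^{-1/2})$ operations plus a line search, where $1-\lambda_2$ is a spectral gap of the current plan (their Theorem 3.2 and Corollary 3.4). Near the solution the steps converge quadratically (their Theorem 3.5). The number of steps is not bounded, and the gap can be exponentially small in $\gamma$. KFJ ask for a variant with a global rate.

This paper makes four contributions. **(i)** We bound the cost of the *whole* projection by $\widetilde O(n^2\delta^{-1/2})$, with no spectral assumption and polylogarithmic dependence on $\gamma$. **(ii)** We strengthen the guarantee from $L_1$ error to entrywise relative error at subpolynomial extra cost. Deducing this from (i) would lose a factor of at least $\sqrt n$. **(iii)** We show how to keep a discounted Hessian a good preconditioner against all plans with bounded marginals. **(iv)** We prove a localized bound on the duality gap, which yields (ii).

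The method is a new algorithm, and we claim nothing about the global behavior of the unmodified algorithm of KFJ. Our results are theoretical.

## 2 Background and Related Work

**Notation and Definitions.** The rows and columns form a set $V$ of $2n$ *nodes*. An *entry* $e=(i,j)$ joins row $i$ to column $j$. For $z=(u,v)\in\mathbb R^V$ let $(Bz)_e=u_i+v_j$. For a matrix $Q$ let $m(Q)=B^\top Q\in\mathbb R^V$ list its row and column sums. The target marginals $r,c$ are positive probability vectors, and $w=(r,c)$.

Products and inequalities between vectors, or between plans, are entrywise. $\mathbf D(x)$ is the diagonal matrix with diagonal $x$, and $\|x\|_M^2=x^\top Mx$. We write $\mathrm{kl}(x|y)=x\log(x/y)-x+y$.

The symbols $O(\cdot)$ and $\lesssim$ hide absolute constants, and $\widetilde O$ hides powers of $\log(n(2+\gamma)/\delta)$. Work and depth count operations on real numbers, including $\exp$ and $\log$.

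### 2.1 The Entropic Projection Problem

Given $C\in[0,1]^{n\times n}$ and $\gamma>0$, put
$$a(z)=Bz-\gamma C,\qquad P(z)=e^{a(z)},\qquad g(z)=\sum_eP(z)_e-\langle w,z\rangle .$$
The gradient $\nabla g(z)=m(P(z))-w$ is the marginal error, which we want to make small.

**Related Work.** Sinkhorn's algorithm reaches $\|\nabla g\|_1\le\delta$ in $\widetilde O(\gamma/\delta)$ iterations (Dvurechensky et al., 2018). He (2026) proves a global linear rate governed by a spectral gap and the size of the optimal scaling. Chen and Xu (2026) give an accelerated variant whose global linear rate also depends on the instance.

Box-constrained Newton methods reach high accuracy in $\widetilde O(\gamma)$ steps (Cohen et al., 2017; Allen-Zhu et al., 2017). The interior point method of Cohen et al. takes $\widetilde O(n)$ steps on dense inputs. Chen et al. (2022) solve EOT in time $n^{2+o(1)}$ by a highly sequential algorithm.

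For unregularized transport with additive error $\varepsilon$, Blanchet et al. (2018) and Jambulapati et al. (2019) obtain depth $\widetilde O(1/\varepsilon)$ and work $\widetilde O(n^2/\varepsilon)$. Van den Brand et al. (2025) obtain depth $\widetilde O(\sqrt n)$ and work $\widetilde O(n^2)$.

### 2.2 Discounted Hessians

The Hessian of $g$ is $\mathcal H(P(z))$, where $\mathcal H(W)=B^\top\mathbf D(W)B$. We use matrices $\mathcal H(W)+\nu\mathbf D(w)$. When $m(W)=w$, this is a multiple of the discounted Hessian of KFJ with discount factor $(1+\nu)^{-2}$. Negating the column coordinates turns $\mathcal H(W)$ into a graph Laplacian, so the following result applies.

**Fact 2.1** (Peng and Spielman, 2014). *Let $M$ be a Laplacian on $V$ plus a positive diagonal matrix, with condition number $\kappa_M$. A randomized algorithm constructs a symmetric linear operator $\widetilde M^{-1}$ with $M/2\preceq\widetilde M\preceq M$. Construction and application take $n^2\,\mathrm{polylog}(n\kappa_M)$ work and $\mathrm{polylog}(n\kappa_M)$ depth.*

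The failure probability can be made $e^{-\Lambda}$ at a cost polynomial in $\Lambda$, by repeating the construction and testing it with the power method.

## 3 Annealing Each Entry Separately

The algorithm maintains a positive plan $W$ and a dual point $z$, and repeatedly halves their duality gap $\sum_e\mathrm{kl}(W_e|P(z)_e)$. Section 3.1 defines two invariants of this state. Section 3.2 gives the preconditioning tools, Section 3.3 describes one step, and Section 3.4 gives the algorithm and the main theorem. Proofs are in Appendix A.

There are two accuracy parameters $\delta,\xi\in(0,1]$. We allow relative error $\delta$ at every node, plus further error of total mass $\delta\xi$. For a large absolute constant $C_0$, set
$$\Lambda=\Big\lceil C_0\log\frac{2n(2+\gamma)}{\delta\xi w_{\min}}\Big\rceil,\qquad \Theta=\Lambda\exp\sqrt{\log(1/\xi)\log\Lambda},\qquad J=1+\Big\lfloor\sqrt{\tfrac{\log(1/\xi)}{\log\Lambda}}\Big\rfloor,$$
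$$\eta=\xi^{1/J},\qquad\beta=\eta/\Lambda^3,\qquad\nu=\delta/\Lambda^{2J+6},\qquad G_0=8(\gamma+\Lambda).$$
Then $\Lambda^J\le\Theta$ and $1/\eta\le\Theta$. To a *scale* $G\in[\nu,G_0]$ we attach
$$R=G/\nu\ge1,\qquad L=\Lambda^{2J+2}R,\qquad\lambda=\nu/R,\qquad\mu=\beta G/\Lambda^4 .$$
Thus $\lambda R^2=G$ and $\lambda L=\delta/\Lambda^4$.

A quantity is *polynomial* if it is at most a fixed power of $2n(2+\gamma)\Theta/(\delta\xi w_{\min})$. Only finitely many powers occur, and they do not depend on $C_0$. We choose $C_0$ so large that all polynomial quantities are at most $e^{\Lambda/10}$ and $\Lambda$ exceeds all other absolute constants.

### 3.1 Local Duality Gaps and Centered States

For $\omega\in\mathbb R^V$ and $e=(i,j)$, write $\omega_e=(\omega_i+\omega_j)/2$ and $(\partial\omega)_e=\omega_i-\omega_j$. Let $Y(k,W)=\min\{W,\sqrt{kW}\}$. A pair $(k,W)$ of nonnegative matrices is **$(A,U,\Gamma)$-tame** if
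$$\sum_ek_e\omega_e\le A\langle w,\omega\rangle+U\sum_eY(k_e,W_e)\,|\partial\omega|_e+\Gamma\qquad\text{for all }\omega\in[0,1]^V.\tag{1}$$
So, apart from an exceptional amount $\Gamma$, the mass of $k$ in a region is bounded by the region's volume and boundary.

The state $(W,z)$ is **certified at level $G$** if both of the following hold.

- $\sum_e\mathrm{kl}(W_e|P(z)_e)\le G$.
- For each $l=1,\dots,J$ there is $k^l\ge\mathrm{kl}(W|P(z))$ such that $(k^l,W)$ is $(G,\Lambda^{2l}G/\nu,\eta^lG)$-tame.

The first condition implies the second for $l=0$. Certification is preserved when $G$ increases. The matrices $k^l$ are never computed.

The *margin* of an entry at scale $G$ is $\sigma_e=\min\{\Lambda-a(z)_e,R\}$. The state is **$Z$-centered at scale $G$** if, for all $d\in\mathbb R^V$ and all $X\ge0$ with $m(X)\le w$,
$$\sum_eX_e\frac{(Bd)_e^2}{\sigma_e}\le\frac ZG\,\|d\|^2_{\mathcal H(W)+\nu\mathbf D(w)}.\tag{2}$$
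This condition plays a role similar to that of the weight function of Lee and Sidford (2014).

Finally, a state is *admissible* if $m(W)\le2w$, all $W_e\ge e^{-\Lambda^2/2}$, and $\|z\|_\infty$ is polynomial. In an admissible state certified at level $G$, the entries of $P(z)$ are polynomial. Hence $a(z)\le\Lambda/10$ and $\sigma\ge1$.

### 3.2 Preconditioning with the Discounted Hessian

The first lemma tells us which margins would make a state centered. The length $s_e$ is roughly the horizon at which the discounted random walks from the two ends of $e$ overlap.

**Lemma 3.1** (Lengths). *Let $W>0$ and $m(W)\le2w$. With $n^2\Lambda^{O(1)}$ work, $\Lambda^{O(1)}$ depth and failure probability at most $e^{-\Lambda/2}$, one can compute $s_e\in[1,2/\nu]$ with the following properties.*

*(a) $\sum_eX_e(Bd)_e^2/s_e\lesssim\Lambda\|d\|^2_{\mathcal H(W)+\nu\mathbf D(w)}$ for all $d$ and all $X\ge0$ with $m(X)\le w$.*

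*(b) For every scale $G$ there is $k\ge(\mu/\beta)\,sW$ such that $(k,W)$ is $(G,R,0)$-tame.*

The second lemma accelerates a sum of exponentials whose curvature is controlled only where its marginals are bounded.

**Lemma 3.2** (Accelerated solve). *Let $f=h+q$ with*
$$h(x)=\sum_eT_e\exp\big((\alpha_e+(Bx)_e)/T_e\big),\qquad T_e\ge1,$$
*where each entry occurs in at most two terms. Let $M$ be as in Fact 2.1 up to the sign change, let $\kappa\ge1$, and let $x^*$ minimize $f$. Assume:*

1. *$q$ is $1$-strongly convex and $\kappa$-smooth in $\|\cdot\|_M$;*
2. *$\sum_eX_e(Bd)_e^2/T_e\le\kappa\|d\|_M^2$ for all $d$ and all weights $X\ge0$ on the terms with $m(X)\le w$;*
3. *$\nabla h(x^*)\le3w$;*
4. *$T_e$, $|\alpha_e|$, $\kappa$, $\|M^{\pm1}\|$, $\|x^*\|$ and $f(0)-f(x^*)$ are polynomial.*

*Then $\sqrt\kappa\,\Lambda^{O(1)}$ iterations give $x$ with $\|x-x^*\|_\infty\le e^{-2\Lambda}$. An iteration uses one gradient of $q$, one application of $\widetilde M^{-1}$, and $n^2\Lambda^{O(1)}$ further work in depth $\Lambda^{O(1)}$.*

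### 3.3 One Step

Fix a state $(W,z)$ and a scale $G$, and write $a=a(z)$. Give entry $e$ the temperature $\tau_e=\max\{1,\beta\sigma_e/\Lambda\}$. For a displacement $x\in\mathbb R^V$, put $t=a+Bx$ and
$$F_e=\begin{cases}(1-\beta)e^{t_e}&\text{if }\tau_e=1,\\ \exp(t_e/\tau_e+2\Lambda)&\text{if }\tau_e>1,\end{cases}\qquad \Pi_e=\begin{cases}\frac6\beta W_e\exp\big(t_e/(\mu s_e)\big)&\text{if }\mu s_e\ge\tau_e,\\0&\text{otherwise,}\end{cases}$$
where $s$ is computed from $W$ by Lemma 3.1. A step has one of three modes:
$$Q(x)=\begin{cases}F+\beta W\big(1+\frac{Bx}{20L}\big)&\text{(reduce)},\\[2pt] F+\beta W\big(1+\frac{Bx}{20L}\big)+\Pi&\text{(center)},\\[2pt] e^{t}&\text{(finish, used only if }R<2).\end{cases}$$
The term $\Pi$ forces an entry either to gain margin or to carry much more mass.

The routine $\mathrm{Step}$ uses Lemma 3.2 to solve
$$m(Q(x))+w\,\psi(x)=m(W),\qquad\text{where }\psi(y)=\lambda y+(y/L-1)_+,\tag{3}$$
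with residual at most $e^{-\Lambda}$ in each coordinate. It returns $x$ and $Q=Q(x)$. With $P=e^a$ and $P'=e^t$, define
$$S=\mathrm{kl}(W|P)+\mathrm{kl}(W|P')+\mathrm{kl}(Q|P)+\mathrm{kl}(Q|P').$$

**Lemma 3.3** (Cost and effect of a step). *Let the state be admissible, certified at level $G$, and $\Theta^{O(1)}$-centered at scale $G$. Then Step takes $n^2\delta^{-1/2}\Theta^{O(1)}$ work and $\delta^{-1/2}\Theta^{O(1)}$ depth, and:*

*(a) $\|x\|_\infty\le5L$ and $t\le2$. In the first two modes, $Q\ge\beta W/2$ and $\Lambda-t\ge\beta\sigma/2$.*

*(b) In reduce mode, $\mathrm{kl}(Q|P')\lesssim\beta S+e^{-\Lambda/2}$ entrywise.*

*(c) For $l=0,\dots,J$ there is $S^l\ge S$ such that $(S^l,W+Q)$ is $\big(O(G),O(\Lambda^{2l+1}R),O(\eta^lG)\big)$-tame.*

*(d) $\sum_iw_i(x_i/L-1)_+\lesssim\xi\nu$.*

Part (c) loses a factor $\Lambda$ in the boundary term, so a single inequality (1) could not be maintained. Part (b), however, shrinks the exceptional mass by a factor $O(\beta)$. Certificate $l$ before a reducing step therefore yields certificate $l+1$ after it. This is why we keep $J$ of them.

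### 3.4 Global Convergence

**Algorithm 1.**

1. Set $G\gets G_0$, $W\gets rc^\top$ and $z\gets(-\tfrac{G_0}4\mathbf 1,\mathbf 0)$.
2. While $G\ge2\nu$, run the following *phase*.
   - Compute $(x,Q)\gets\mathrm{Step}(W,z,G,\text{reduce})$. Set $W\gets Q$ and $z\gets z+x$.
   - Repeat $\Lambda^2$ times: compute $(x,Q)\gets\mathrm{Step}(W,z,G,\text{center})$, then set $W\gets(1-\beta)W+\beta Q$ and $z\gets z+\beta x$.
   - Set $G\gets G/2$.
3. Compute $(x,Q)\gets\mathrm{Step}(W,z,G,\text{finish})$ and output $z+x$.

**Theorem 3.4** (Global entrywise convergence). *With probability at least $1-n^{-10}$, Algorithm 1 uses $n^2\delta^{-1/2}\Theta^{O(1)}$ work and $\delta^{-1/2}\Theta^{O(1)}$ depth, and its output $\hat z$ satisfies*
$$\sum_{i\in V}\big(|\nabla g(\hat z)_i|-\delta w_i\big)_+\le\delta\xi .$$

## 4 Consequences

**Corollary 4.1** (Entrywise error). *With high probability, one can find $z$ with $(1-\delta)w\le m(P(z))\le(1+\delta)w$ in $n^2\delta^{-1/2}\Theta^{O(1)}$ work and $\delta^{-1/2}\Theta^{O(1)}$ depth, where $\Theta$ is evaluated at $\xi=w_{\min}$. If $w_{\min}\ge n^{-O(1)}$ and $\gamma,1/\delta\le e^{\mathrm{polylog}(n)}$, then $\Theta=n^{o(1)}$.*

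*Proof.* Apply Theorem 3.4 with $\delta/2$ and $\xi=w_{\min}$. ∎

**Corollary 4.2** ($L_1$ error). *For arbitrary probability vectors $r,c$ and any $\gamma$, with high probability one can find $z$ with $\|\nabla g(z)\|_1\le\delta$ in $\widetilde O(n^2\delta^{-1/2})$ work and $\widetilde O(\delta^{-1/2})$ depth.*

*Proof.* Mix each marginal with the uniform distribution, with weight $\delta/7$. This changes $w$ by at most $4\delta/7$ in $L_1$. Apply Theorem 3.4 with $\delta/7$ and $\xi=1$, so that $\Theta=\Lambda$. The remaining error is at most $3\delta/7$. ∎

The table compares the number of rounds of $\widetilde O(n^2)$ work needed for $L_1$ error $\delta$ when $\gamma\ge1$, up to logarithmic factors.

| Method | Rounds | Scope |
|---|---|---|
| KFJ | $\delta^{-2/5}(1-\lambda_2)^{-1/2}$ per step | local |
| Sinkhorn | $\gamma/\delta$ | global |
| Box-constrained Newton | $\gamma$ | global |
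| Interior point (Cohen et al.) | $n$ | global |
| Algorithm 1 | $\delta^{-1/2}$ | global |

At the tolerance $\delta\approx\gamma^{-3/2}$ used by KFJ, our bound is $\widetilde O(\gamma^{3/4})$ rounds. For $\delta<\gamma^{-2}$ the box-constrained bound remains smaller. We do not improve the sequential bound of Chen et al. (2022).

Corollary 4.2 also gives the explicit rate in the transport error that KFJ ask about. Take $\gamma=4\log n/\varepsilon$ and $\delta=\varepsilon/8$, and round the plan. By Theorem 1 of Altschuler et al. (2017), the result is feasible and its cost is within $\varepsilon$ of optimal. The work is $\widetilde O(n^2\varepsilon^{-1/2})$.

## 5 Conclusion

About $\delta^{-1/2}$ solves with discounted Hessians suffice for the entropic projection at any temperature, even when each marginal must be accurate individually. We have not optimized the powers of $\Theta$, and we make no claim about practical speed. It remains open whether the subpolynomial factor in Corollary 4.1 can be made polylogarithmic.

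## A Proofs of Theoretical Results

### A.1 Additional Notation and Elementary Inequalities

For $x=(u,v)$ let $\tilde x=(u,-v)$. Then $Bx=\partial\tilde x$, and for every matrix $X$,
$$\sum_eX_e(\partial y)_e=\langle m(X),\tilde y\rangle.\tag{4}$$

Let $\mathrm{hub}(t)=\min\{t^2,|t|\}$, so that $\mathrm{hub}(t+t')\le4\,\mathrm{hub}(t)+4\,\mathrm{hub}(t')$. For $x,y>0$ and real $t$,
$$\mathrm{kl}(x|y)\ge(\sqrt x-\sqrt y)^2,\qquad\mathrm{kl}(x|y)\ge\tfrac x3\,\mathrm{hub}\big(\log\tfrac yx\big),\qquad\mathrm{kl}(x|y)\ge xt-ye^t.\tag{5}$$

The function $Y$ is monotone, concave and positively homogeneous, hence superadditive. Treating $|t|\le1$ and $|t|>1$ separately gives
$$Y(k,W)\,|t|\le k+W\,\mathrm{hub}(t).\tag{6}$$

### A.2 Proof of Lemma 3.1

Bounding the distance between walks from adjacent nodes by an entropy is a known technique; see Benjamini et al. (2015). We need a weighted version of it.

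Let $\mathcal L$ be the Laplacian with weights $W$, and let $\bar h$ be the power of two in $[1/\nu,2/\nu)$. For each power of two $h\in[1,\bar h)$, let $p_i=p_i^h$ be row $i$ of
$$K_h=(\mathbf D(w)+h\mathcal L)^{-1}\mathbf D(w).$$
This matrix is positive and stochastic, and $\mathbf D(w)K_h$ is symmetric.

For every entry and every $h$, run a test that accepts if $\|p_i-p_j\|_1\le1/2$ and rejects if $\|p_i-p_j\|_1>1$. Let $s_e$ be the least accepted $h$, or $\bar h$ if there is none.

To implement the test, draw $O(\Lambda)$ vectors $\chi$ with independent standard Cauchy coordinates. With probability $1-e^{-\Lambda}$, the median of $|(K_h\chi)_i-(K_h\chi)_j|$ is within $10\%$ of $\|p_i-p_j\|_1$ (Indyk, 2006). Each coordinate exceeds $e^\Lambda$ in absolute value with probability at most $e^{-\Lambda}$. Outside these events, $O(\Lambda)$ Richardson iterations with Fact 2.1 compute $K_h\chi$ to additive error $1/100$. A union bound gives the stated failure probability.

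**(a)** Let $y=\tilde d$ and $\mathcal V_i=\sum_{i'}p_i(i')(y_i-y_{i'})^2$. If $s_e=h<\bar h$, then $\min\{p_i,p_j\}$ has mass at least $1/2$. Sum the inequality $(y_i-y_j)^2\le2(y_i-y_{i'})^2+2(y_j-y_{i'})^2$ against this measure to get $(Bd)_e^2\le4(\mathcal V_i+\mathcal V_j)$. Moreover,
$$\sum_iw_i\mathcal V_i=2y^\top\mathbf D(w)(I-K_h)y\le2h\,y^\top\mathcal Ly,$$
because $1-1/(1+t)\le t$ for $t\ge0$.

Each of the $O(\Lambda)$ values $h<\bar h$ therefore contributes at most $8\|d\|^2_{\mathcal H(W)}$. Entries with $s_e=\bar h$ contribute at most $2\nu\|d\|^2_{\mathbf D(w)}$.

**(b)** Regard $W$ as a symmetric weight function on pairs of nodes. Row $i$ of the equation defining $K_h$ is
$$w_ip_i+h\sum_jW_{ij}(p_i-p_j)=w_i\mathbf e_i .$$
Let $H_i$ be the entropy of $p_i$. Taking the inner product with $\log p_i$ gives
$$h\sum_jW_{ij}D_{\rm KL}(p_j|p_i)=w_i\big(H_i+\log p_i(i)\big)+h\sum_jW_{ij}(H_i-H_j).\tag{7}$$

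Put $d_{h,e}=\max\{\|p_i-p_j\|_1,h^{-1/2}\}\le2$. Distributions on $V$ at $L_1$ distance $t\le1/2$ have entropies within $t\log(2n/t)$ of each other (Cover and Thomas, 2006, Theorem 17.3.3). All entropies lie in $[0,\log 2n]$. Hence $|H_i-H_j|\lesssim\Lambda d_{h,e}$.

Multiply (7) by $\omega_i$ and sum over $i$. Pinsker's inequality and $m(W)\le2w$ give
$$\sum_ehW_ed_{h,e}^2\,\omega_e\lesssim\Lambda\langle w,\omega\rangle+\Lambda\sum_ehW_ed_{h,e}|\partial\omega|_e.\tag{8}$$

Let $\mu'=\mu/\beta=G/\Lambda^4$ and $k_e=8\mu'W_e\sum_hhd_{h,e}^2$. If $s_e>1$, the test rejected $s_e/2$. Together with $d_{1,e}\ge1$, this shows $k_e\ge\mu's_eW_e$.

We also have $Y(k_e,W_e)\ge\frac12W_ed_{h,e}\min\{1,\sqrt{\mu'h}\}$ for each $h$. Summing (8) over $h$ shows that $(k,W)$ is tame with parameters
$$A\lesssim\Lambda^2\mu',\qquad U\lesssim\Lambda\Big(\mu'\bar h+\sqrt{\mu'\bar h}\Big),\qquad\Gamma=0 .$$
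Since $\mu'\bar h\le2R/\Lambda^4$ and $R\ge1$, we get $A\le G$ and $U\le R$. ∎

### A.3 Proof of Lemma 3.2

We run Nesterov's (2004) method, but allow the argument of $h$ to be lowered by a vector $p\ge0$ at the price $3\langle w,p\rangle$.

**A filling routine.** This is the standard doubling procedure for maximal fractional matchings. Its input is a set of terms, capacities $E_e\in(0,\infty]$, and a number $A\in[1,\Lambda^2]$.

Start from $X_e=\min\{E_e,x_0\}$, where $x_0=w_{\min}/(2n)$. Call node $i$ saturated if $m(X)_i\ge Aw_i$, and call a term *covered* if it has a saturated end. In each round, replace $X_e$ by $\min\{E_e,2X_e\}$ on all uncovered terms.

After $O(\Lambda)$ rounds, every uncovered term has $X_e=E_e$. Furthermore $m(X)\le2Aw$, and the saturated nodes have total $w$-weight at most $\frac2A\sum_{\rm covered}X_e$.

**Claim.** *Given $y$ with a polynomial upper bound on its coordinates, one can compute an affine function $\ell\le h$ with the following property. For any $d$ one can compute $p'\ge0$ such that*
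$$h(y+d-p')+3\langle w,p'\rangle\le\ell(y+d)+O(\Lambda^3\kappa)\|d\|_M^2.\tag{9}$$

*Proof.* Let $E_e=\exp((\alpha_e+(By)_e)/T_e)$ and $b_e=T_e(1+\log_+(E_e/x_0))$. Split the terms into $O(\Lambda)$ classes according to $b_e\in[2^k,2^{k+1})$. Fill each class separately with $A=\Lambda^2$. The combined weights satisfy $m(X)\lesssim\Lambda^3w$.

Let $o_e=T_e\log(E_e/X_e)\ge0$, and let $\ell$ be the sum of the tangents of slope $X_e$ to the terms of $h$:
$$\ell(y+d)=\sum_eX_e\big(T_e+o_e+(Bd)_e\big).$$
From $\min\{E_e,x_0\}\le X_e\le2\Lambda^2$ we get $T_e+o_e\le b_e\le\Lambda(T_e+o_e)$.

Form $p^1$ by adding $2^{k+1}$ at the saturated nodes of class $k$, for each $k$. Covered terms have $(Bp^1)_e\ge T_e+o_e$, and uncovered terms have $o_e=0$. Also
$$3\langle w,p^1\rangle\le\frac{12}{\Lambda^2}\sum_{\rm covered}X_eb_e\le\frac14\sum_{\rm covered}X_e(T_e+o_e).\tag{10}$$

Given $d$, let $\rho_e=(Bd)_e^2/T_e$. Split the terms with $\rho_e>w_{\min}\rho_{\max}$ into $O(\Lambda)$ dyadic classes. Fill each class with $A=1$ and infinite capacities. Form $p^2$ from the saturated nodes as before, and add $w_{\min}\rho_{\max}$ at every node. Then $Bp^2\ge\rho$.

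By assumption 2, each class contributes at most $8\kappa\|d\|_M^2$ to $\langle w,p^2\rangle$. The same assumption, applied to weight $w_{\min}$ on a single term, gives $w_{\min}\rho_{\max}\le\kappa\|d\|_M^2$. So $\langle w,p^2\rangle\lesssim\Lambda\kappa\|d\|_M^2$.

Take $p'=p^1+p^2$ and write $t=(Bd)_e/T_e$. Below, $X$ and "covered" refer to the first filling.

- An uncovered term of $h(y+d-p')$ is at most $T_eX_ee^{t-t^2}\le T_eX_e(1+t+t^2)$.
- A covered term is at most $T_eX_ee^{t-t^2-1}\le T_eX_e/2$. After adding its share of (10), it is still at most $X_e(T_e+o_e)+T_eX_e(t+t^2)$, because $t+t^2\ge-1/4$.

Finally, $\sum_eT_eX_et^2\lesssim\Lambda^3\kappa\|d\|_M^2$ by assumption 2. This proves (9). ∎

**The iteration.** For $p\ge0$ define
$$\Phi(x,p)=h(x-p)+3\langle w,p\rangle+q(x).$$
Linearizing $h$ and $q$ at $x^*$ and using assumption 3 shows that $\Phi\ge f^*:=f(x^*)$.

Use the norm $\|\cdot\|$ of $\widetilde M$, in which $q$ is still $1$-strongly convex. Let $\theta^{-2}$ be a sufficiently large constant multiple of $\Lambda^3\kappa$, and start from $x=v=p=0$.

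In each iteration put $y=(x+\theta v)/(1+\theta)$ and $p_0=(1-\theta)p$. Take $\ell$ from the Claim at the point $y-p_0$, and set
$$\zeta=\nabla\ell+\nabla q(y),\qquad\bar v=(1-\theta)v+\theta y,\qquad d=-\theta^2\widetilde M^{-1}\zeta,$$
$$v^+=\bar v+d/\theta,\qquad x^+=y+d,\qquad p^+=p_0+p'.$$
Note that $y=(1-\theta)x+\theta\bar v$.

Let $\phi=\ell(y-p_0)+3\langle w,p_0\rangle+q(y)$. By (9) and the smoothness of $q$,
$$\Phi(x^+,p^+)\le\phi-\tfrac{\theta^2}2\|\zeta\|_*^2 .$$
By $\ell\le h$ and the strong convexity of $q$,
$$(1-\theta)\Phi(x,p)+\theta f^*\ge\phi+\theta\langle\zeta,x^*-\bar v\rangle+\tfrac\theta2\|x^*-y\|^2 .$$
Expanding the square and using convexity,
$$\tfrac12\|v^+-x^*\|^2\le\tfrac{1-\theta}2\|v-x^*\|^2+\tfrac\theta2\|y-x^*\|^2+\theta\langle\zeta,x^*-\bar v\rangle+\tfrac{\theta^2}2\|\zeta\|_*^2 .$$

These three inequalities show that $\Phi(x,p)-f^*+\frac12\|v-x^*\|^2$ contracts by a factor $1-\theta$. In particular, all iterates $v$ have polynomial norm. The points $x$ and $y$ are convex combinations of them, so the Claim keeps applying. After $O(\Lambda/\theta)$ iterations, return $v$. ∎

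### A.4 Proof of Lemma 3.3

**Location of the exact solution.** Equation (3) is the stationarity condition of a strongly convex function. Temporarily replace $1+Bx/(20L)$ by its positive part. This preserves strong convexity and makes $Q\ge0$. The solution then satisfies $w\psi(x)\le m(W)\le2w$, so $x\le3L$.

Suppose $x_i\le-4L$. Then $(Bx)_e\le-L$ on all entries at $i$. Each exponential term has temperature at most $R\le L/\Lambda$ and a polynomial value at $x=0$. (For $\tau_e>1$, this follows from $a_e/\tau_e+2\Lambda\le3\Lambda-\Lambda/\beta\le0$.) Therefore $m(Q)_i\le\beta\,m(W)_i+e^{-\Lambda/2}$. But (3) gives $m(Q)_i\ge m(W)_i+4\lambda Lw_i$, a contradiction.

Hence $\|x\|_\infty\le4L$. The positive part is inactive, so $x$ also solves (3) itself, and $m(Q)\le(2+4\lambda L)w$.

**Cost.** Apply Lemma 3.2, with the exponential terms in $h$ and all other terms in $q$. In the first two modes take
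$$M=\tfrac\beta{20L}\mathcal H(W)+\lambda\mathbf D(w)\succeq\tfrac\beta{20L}\big(\mathcal H(W)+\nu\mathbf D(w)\big).$$
The curvature of $q$ lies between $M$ and $M+\mathbf D(w)/L\preceq(1+1/\nu)M$. All temperatures are at least $\tau_e\ge\beta\sigma_e/\Lambda$. By (2), assumptions 1 and 2 hold with
$$\kappa\lesssim\frac1\nu+\frac{\Lambda ZL}{\beta^2G}=\frac{\Theta^{O(1)}}{\delta}.$$
In finish mode, $M=\lambda\mathbf D(w)$ gives $\kappa\lesssim1/\nu$, because $R<2$.

Assumptions 3 and 4 follow from the bounds on the exact solution and from admissibility. The gradient has a polynomial Lipschitz constant within unit distance of the solution, so the computed point has residual at most $e^{-\Lambda}$. From now on, $x$ denotes the computed point.

**(a)** We have $\|x\|_\infty\le5L$. So $\zeta:=Bx/(20L)$ satisfies $|\zeta|\le1/2$, which gives $Q\ge\beta W/2$ in the first two modes. Also $m(Q)\le3w$, so each exponential term of $Q$ is at most $3$. This gives $t_e\le2$ if $\tau_e=1$, and $t_e\le-\Lambda\tau_e=-\beta\sigma_e$ otherwise. In both cases $\Lambda-t_e\ge\beta\sigma_e/2$. In finish mode all $\tau_e$ equal $1$.

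**(b)** We prove, in every mode, the entrywise bound
$$\mathrm{kl}(Q|P')\lesssim\beta S+\pi .\tag{11}$$
Here $\pi=e^{-\Lambda/2}+(\mu/\beta)sW$ in center mode, and $\pi=e^{-\Lambda/2}$ otherwise. By (5), in every mode,
$$W\,\mathrm{hub}(Bx)\lesssim\mathrm{kl}(W|P)+\mathrm{kl}(W|P')\le S.\tag{12}$$

In finish mode the left side of (11) is zero. In the other modes, with $\Pi=0$ for reduce mode, convexity and homogeneity of $\mathrm{kl}$ give
$$\mathrm{kl}(Q|P')\le\mathrm{kl}(F|(1-\beta)P')+\beta\,\mathrm{kl}(W(1+\zeta)|P')+\Pi\log(Q/P').$$

*First term.* It vanishes if $\tau=1$. Otherwise $t\le-\Lambda$, and the term is at most $2F|t|+e^{-\Lambda}$.

- If $|t|>3\beta\sigma$, then $F\le e^{-\Lambda}$. Since $|t|$ is polynomial, $F|t|\le e^{-\Lambda/2}$.
- If $|t|\le3\beta\sigma$, then $F|t|\le3\beta\sigma Q$. Here $\sigma>\Lambda/\beta$ and $a\le-\sigma/2$, so the last inequality in (5) gives $\sigma Q/4\le\mathrm{kl}(Q|P)+e^{-\Lambda}$.

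*Second term.* We have
$$\mathrm{kl}(W(1+\zeta)|P')=\mathrm{kl}(W(1+\zeta)|W)+\mathrm{kl}(W|P')+W\zeta\log(W/P').$$
Since $|\zeta y|\le\zeta^2+\mathrm{hub}(y)$ for all real $y$, this is $O(W\zeta^2+\mathrm{kl}(W|P'))$. As $\zeta^2\le\mathrm{hub}(Bx)$, it is $O(S)$ by (12).

*Third term.* It is at most $\Pi(2-t)$. For $T=\mu s\ge1$ we have $e^{t/T}(2-t)\le eT$, so the term is $O(\mu sW/\beta)$. This proves (11).

**(c) and (d).** Fix $l$, and put $U=\Lambda^{2l}R$ and $\Gamma=\eta^lG$. Add together certificate $l$, the matrix from Lemma 3.1(b) when in center mode, and the constant $e^{-\Lambda/2}$. This gives $k\ge\mathrm{kl}(W|P)+\pi$ such that $(k,W)$ is $(2G,2U,2\Gamma)$-tame.

Direct expansion gives
$$S=2\,\mathrm{kl}(W|P)+2\,\mathrm{kl}(Q|P')+(Q-W)Bx .$$
Put $y=\tilde x$. Since $\beta$ is small, (11) implies
$$\tfrac12S\le(Q-W)\,\partial y+O(k).\tag{13}$$

*Step 1: large displacements are rare.* We test (13) with an exponential weight, in the manner of Agmon (1982). Let $\rho=C_1U$ for a large constant $C_1$, and define
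$$\theta(t)=\min\{1,e^{|t|/\rho-\Lambda}\},\qquad\varphi(t)=\int_0^t\theta,\qquad\omega_i=\theta(y_i).$$
Let $\bar\theta_e$ be the mean of $\theta$ between $y_j$ and $y_i$, or $\theta(y_i)$ if these coincide. The function $\theta$ is quasiconvex and $|\theta'|\le\theta/\rho$. Therefore
$$\partial\varphi(y)=\bar\theta\,\partial y,\qquad\bar\theta_e\le2\omega_e,\qquad|\partial\omega|\le\bar\theta\,|\partial y|/\rho .$$

Consider the three sums
$$I_1=\sum_ek_e\omega_e,\qquad I_2=\sum_e\bar\theta_eS_e,\qquad I_3=\sum_iw_i\psi(x_i)\varphi(x_i).$$
All their terms are nonnegative. Multiply (13) by $\bar\theta$, sum, and use (3), (4) and the oddness of $\varphi$. The residual in (3) contributes less than $\Gamma$, so
$$I_2+I_3\lesssim I_1+\Gamma.\tag{14}$$

Next we bound $I_1$ by tameness. By (6) and (12), the boundary term satisfies
$$U\sum_eY(k_e,W_e)|\partial\omega|_e\le\frac1{C_1}\sum_e\bar\theta_e\big(k_e+W_e\,\mathrm{hub}((\partial y)_e)\big)\lesssim\frac{I_1+I_2}{C_1}.$$
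For the volume term there are two cases.

- If $|x_i|<\rho$, then $\omega_i\le e^{1-\Lambda}$.
- If $|x_i|\ge\rho$, then $|\varphi(x_i)|\ge\rho\omega_i/e$. Hence $\psi(x_i)\varphi(x_i)\ge\lambda\rho^2\omega_i/e\ge C_1^2G\omega_i/e$.

So $G\langle w,\omega\rangle\le eI_3/C_1^2+\Gamma$, and (1) gives $I_1\lesssim(I_1+I_2+I_3)/C_1+\Gamma$. The hidden constants here and in (14) do not depend on $C_1$. Taking $C_1$ large yields
$$I_1+I_2+I_3\lesssim\Gamma.\tag{15}$$

Now take $l=J$, so that $\Gamma=\xi G$ and $\Lambda\rho\le L/2$. Then $\varphi(x_i)\ge L/2$ whenever $x_i>L$. By (15),
$$\sum_iw_i(x_i/L-1)_+\lesssim\xi G/L\le\xi\nu,$$
which is (d).

*Step 2: localization.* This is a discrete Caccioppoli estimate. Return to general $l$, and let $\hat y$ be $y$ clipped to $[-\Lambda\rho,\Lambda\rho]$. Then $\partial\hat y=\alpha\,\partial y$, where $\alpha_e\in[0,1]$ is the fraction of the interval between $y_j$ and $y_i$ that lies in this range. Since $\theta=1$ outside the range, $1-\alpha_e\le\bar\theta_e$.

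Let $\omega\in[0,1]^V$ now be arbitrary. By (13) and (15),
$$\sum_eS_e\omega_e\le O(\Gamma)+O\Big(\sum_ek_e\omega_e\Big)+2\sum_e(Q-W)_e\,\omega_e(\partial\hat y)_e .$$
Use the product rule $\omega_e(\partial\hat y)_e=\partial(\omega\hat y)_e-\hat y_e(\partial\omega)_e$. By (3) and (4), the first part contributes at most $\Gamma$, because $\psi(x_i)$ has the sign of $x_i$. The second part contributes at most $2\Lambda\rho\sum_e|Q-W|_e|\partial\omega|_e$.

By (5), $|\sqrt Q-\sqrt W|\le\sqrt{2S}$, so $|Q-W|\le2Y(S,W+Q)$. Combining these bounds with the tameness of $(k,W)$ proves (c) with $S^l=S+k$. ∎

### A.5 Proof of Theorem 3.4

There are at most $\Lambda/2$ phases and at most $\Lambda^3$ steps. By a union bound, all randomized subroutines succeed with the stated probability. We condition on this event.

**Admissibility.** As long as Lemma 3.3 applies, each step raises $m(W)$ by at most $6\lambda Lw=6\delta w/\Lambda^4$ and moves $z$ by a polynomial amount. Over one phase, an entry of $W$ keeps at least a fraction $\frac\beta2(1-\beta)^{\Lambda^2}\ge\beta/4\ge e^{-\Lambda/10}$ of its value. Initially $W\ge w_{\min}^2$. So all states are admissible.

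Let $Z_0=\Lambda^8/\beta^2$. We show by induction that, whenever the loop condition is tested, the state is certified at level $G$ and $Z_0$-centered at scale $G$.

**Initialization.** We have $-a_e\in[G_0/4,3G_0/8]$ and $P\le W$. Hence $\mathrm{kl}(W|P)\le G_0W/2$. Since $m(W)=w$, the pair $(G_0W/2,W)$ is $(G_0,0,0)$-tame, and the state is certified.

For $d=(u,v)$ let $\bar v=\langle c,v\rangle$. If $m(X)\le w$, then
$$\sum_eX_e(Bd)_e^2\le2\sum_ir_i(u_i+\bar v)^2+2\sum_jc_j(v_j-\bar v)^2=2\|d\|^2_{\mathcal H(W)} .$$
As $\sigma\ge G_0/4$, the state is $8$-centered.

**Centering during a phase.** By Lemma 3.3(a), the reducing step keeps at least a fraction $\beta/2$ of $W$ and of $\sigma$. Each centering step keeps at least a fraction $1-\beta$ of $W$ and of $\Lambda-a$, and $(1-\beta)^{\Lambda^2}\ge1/2$. Thus every state in the phase is $16Z_0/\beta^2$-centered at scale $G$, as Lemma 3.3 requires.

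**The reducing step lowers the level to $G/8$.** For $l<J$, let $k'$ be a large constant multiple of $\beta S^l+e^{-\Lambda/2}$. By Lemma 3.3(b), $k'\ge\mathrm{kl}(Q|P')$.

Since $Q\ge\beta(W+Q)/3$, we have $Y(k',Q)\ge\frac\beta3Y(S^l,W+Q)$. By Lemma 3.3(c), the pair $(k',Q)$ is therefore
$$\big(O(\beta G),\,O(\Lambda^{2l+1}R),\,O(\beta\eta^lG)\big)\text{-tame}.$$
Because $\beta=\eta/\Lambda^3$, this is certificate $l+1$ at level $G/8$. Taking $l=0$ and $\omega\equiv1$ bounds the total gap by $O(\beta G)\le G/8$.

**The centering steps keep the level below $G/2$.** Suppose the state is certified at a level $G'\in[G/8,G]$, with certificates $k^l$. Let $(W^+,z^+)$ be the next state. The function $\mathrm{kl}(W|e^a)$ is convex in $W$ and in $a$ separately, so
$$\mathrm{kl}(W^+|P(z^+))\le\mathrm{kl}(W|P)+\beta S .$$
The total gap therefore grows by $O(\beta G)$.

For $l\ge1$, use the majorant $k^l+\beta S^{l-1}$. Since $W^+=(1-2\beta)W+\beta(W+Q)$, superadditivity gives
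$$Y(k^l+\beta S^{l-1},W^+)\ge(1-2\beta)Y(k^l,W)+\beta Y(S^{l-1},W+Q).$$
The boundary coefficient of $S^{l-1}$ is $O(\Lambda^{2l-1}R)\le\Lambda^{2l}G'/\nu$. Adding the two tameness inequalities shows that the new state is certified at level
$$\frac{G'}{1-2\beta}+O(\beta G/\eta)=G'+O(G/\Lambda^3).$$
After $\Lambda^2$ steps the level is at most $G/8+O(G/\Lambda)\le G/2$.

**The centering steps restore $Z_0$.** Fix an entry $e$. Since $e^{-\Lambda^2/2}\le W_e\le2$ throughout, some centering step of the phase fails to double $W_e$. In that step $\Pi_e<2W_e/\beta$, which leaves two possibilities:

- $\mu s_e<\tau_e$, and then $\mu s_e<\sigma_e\le\Lambda-a_e$;
- $t_e<-\mu s_e$.

In both cases $\Lambda-a_e\ge\beta\mu s_e$ after that step. At least half of this remains at the end of the phase. Since $\beta\mu s_e\le R$, the final margin at scale $G/2$ is at least $\frac12\beta\mu s_e$, with $s$ taken from that step.

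The final plan $W$ is at least half of each plan from which lengths were computed in the phase. Summing Lemma 3.1(a) over the $\Lambda^2$ steps gives
$$\sum_eX_e\frac{(Bd)_e^2}{\sigma_e}\lesssim\frac{\Lambda^3}{\beta\mu}\|d\|^2_{\mathcal H(W)+\nu\mathbf D(w)}=\frac{\Lambda^7}{\beta^2G}\|d\|^2_{\mathcal H(W)+\nu\mathbf D(w)} .$$
So the state is $Z_0$-centered at scale $G/2$. This completes the induction.

**Error and cost.** The loop ends with $1\le R<2$, so Lemma 3.3 applies to the finishing step. That step returns $Q=P(\hat z)$.

Initially $m(W)=w$. By (3) and Lemma 3.3(a), each step changes marginal $i$ by at most
$$6\delta w_i/\Lambda^4+w_i(x_i/L-1)_+ .$$
Over at most $\Lambda^3$ steps, the first terms sum to at most $\delta w_i$. By Lemma 3.3(d), the second terms sum, over all nodes and steps, to $O(\Lambda^3\xi\nu)\le\delta\xi$. This is the claimed error bound. The work and depth are at most $\Lambda^3$ times those of one step. ∎
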